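\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclarePairedDelimiter\multiset{\lbrace\!\!\lbrace}{\rbrace\!\!\rbrace}

\title{Weisfeiler and Leman Cut the Deck:\\
How Sparse Expressive Graph Lottery Tickets Can Be}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lottery ticket hypothesis for graph neural networks (GNNs) has two halves: the weights can be pruned, and so can the input graph. Guarantees that Weisfeiler-Leman (WL) expressivity survives pruning are known for the first half. We determine how far the graph can be pruned. Every graph on $n$ nodes has a spanning subgraph with $O(n\log n)$ edges on which $k+1$ iterations of 1-WL make every distinction that $k$ iterations make on the original, for all $k$ at once. One subgraph therefore serves every task, at the price of one layer. Without that layer, $\Omega(n^2)$ edges can be necessary. With five additional layers, $(1+o(1))\,n\log_2 n$ edges suffice, and no permutation-equivariant model can do better in the worst case, even in the leading constant. For graph-level tasks on a dataset of $N$ graphs, the optimal average degree is $\Theta(\sqrt{\log N})$. Constant average degree is not enough even for a single binary node classification task that is known in advance.
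\end{abstract}

\section{Introduction}
The expressivity of a graph neural network (GNN) is its ability to tell nodes and graphs apart. For message passing models it is measured by the Weisfeiler-Leman test: $k$ layers can separate what $k$ iterations of 1-WL separate, and nothing more \citep{morris2019,xu2019}. Each layer sends messages along every edge, so on dense inputs the graph accounts for much of the cost.

The Lottery Ticket Hypothesis (LTH) of \citet{frankle2019} asserts that a dense network contains a sparse one that performs equally well. For GNNs, the hypothesis is also made about the input. A \emph{graph lottery ticket} uses only a sparse subset of the edges \citep{chen2021}, and \citet{tsitsulin2023} hypothesize that every graph has one such subset that is good for all learning algorithms.

\citet{kummer2025} connect the two subjects. Their Criterion~1 requires any pruning, of parameters or of edges, to keep inputs with different targets distinguishable. They show that parameters can be pruned without losing 1-WL expressivity, a result they call the Strong Expressive Lottery Ticket Hypothesis (SELTH). Their analysis leaves the edges aside. Can every graph be made sparse without losing a distinction, and how sparse?

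The argument for parameters does not transfer. A network can be widened until it has redundancy to spare, whereas the graph is given. A deleted edge changes the degrees of its endpoints, and the change spreads with every iteration. The pruned part of a graph may also become a copy of a part that was sparse from the start. We show that sparse expressive tickets nevertheless always exist, and we determine their optimal size.

\subsection{Related Work}
\citet{malach2020} prove that large random networks contain accurate subnetworks before any training. \citet{kummer2025} give an expressivity counterpart for GNNs, and \citet{kummer2026} extend it to relational and temporal models with explicit probability bounds. These theorems keep the input fixed.

\citet{chen2021} and \citet{hui2023} learn masks for the adjacency matrix together with masks for the weights. \citet{tsitsulin2023} take unions of random spanning trees and report good performance at an average degree of about five. \citet{razin2023} derive an edge removal heuristic from separation rank, a different measure of expressivity. Worst-case sparsification theorems exist for cuts \citep{benczur1996} and spectra \citep{batson2012}, but they reweight edges and preserve these quantities approximately. \citet{bollen2023} compress graphs exactly by merging nodes of equal WL color, which saves nothing once all colors differ. We know of no earlier subquadratic bound on the number of edges needed to retain the distinctions of 1-WL in an arbitrary graph.

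Randomness is known to help 1-WL. The test separates all nodes of almost every graph \citep{babai1980}, and of any graph after a small random perturbation that may both insert and delete edges \citep{anastos2024}. \citet{papp2021} gain expressivity by dropping nodes at random. Subgraphs of a given graph have been used to break automorphisms \citep{kalinowski2015}, to obtain small identifying codes \citep{foucaud2013}, and to spread out degrees \citep{alon2023}. Our tool for controlling degrees comes from this last line of work. It is a variant of a theorem of \citet{addario2008}, proved with the adjustment method of \citet{kalkowski2010} and a rounding lemma of \citet{alon2023}.

\subsection{Contribution}
We prove an expressive lottery ticket theorem for the graph. One task-independent subgraph with $O(n\log n)$ edges retains all 1-WL distinctions with a delay of one iteration. With a delay of five, the optimal number of edges is $(1+o(1))\,n\log_2 n$ (Theorem~\ref{thm:main}). The same subgraphs retain the distinctions of the entire WL hierarchy. For graph-level tasks, the setting of SELTH, the optimal average degree is $\Theta(\sqrt{\log N})$ (Theorem~\ref{thm:graph}). We also give tickets that reproduce a fixed model on unseen graphs. Finally, we show that the delay is unavoidable, that pruning must break symmetry, and that knowing the node-level task saves at most a factor of $O(\log\log n)$ in the worst case.

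\section{Preliminaries}
Graphs are finite, simple and undirected, and each node $v$ has a label $l(v)$ from an arbitrary set. A graph is \emph{unlabeled} if all labels agree. We write $N_G(v)$ for the neighborhood of $v$ and $\multiset{\dots}$ for a multiset. Unless stated otherwise, a \emph{subgraph} keeps all nodes and labels and omits only edges. The graph induced by a node set $L$ is $G[L]$. The \emph{$d$-core} is the possibly empty node set left after repeatedly removing a node with fewer than $d$ remaining neighbors. Logarithms have base two.

\paragraph{The Weisfeiler-Leman algorithm.}
The 1-WL colors are $c_G^{(0)}(v)=l(v)$ and
\[
c_G^{(k+1)}(v)=\Bigl(c_G^{(k)}(v),\ \multiset{c_G^{(k)}(u)\mid u\in N_G(v)}\Bigr).
\]
The \emph{$k$-histogram} of $G$ is the multiset of its colors at iteration $k$. We write $G\not\simeq_{\mathrm{WL}^{(k)}}G'$ if two graphs have different $k$-histograms. A node is \emph{$k$-unique} if no other node of the graph has its color at iteration $k$.

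\paragraph{From colors to graph neural networks.}
A \emph{message passing model} starts from $h_v^{(0)}=l(v)$ and computes $h_v^{(t)}$ as a function of $h_v^{(t-1)}$ and $\multiset{h_u^{(t-1)}\mid u\in N_G(v)}$.

\begin{lemma}[\citealp{morris2019,xu2019}]\label{lem:gnn}
In every message passing model, $h_v^{(k)}$ is a function of $c_G^{(k)}(v)$. Conversely, for every $G$ and $k$, some $k$-layer GNN with sum aggregation gives different embeddings to any two nodes with different colors $c_G^{(k)}$.
\end{lemma}

Our lower bounds mostly use a weaker fact. A deterministic permutation-equivariant model gives the same output to two nodes that an automorphism exchanges.

\section{Expressivity and Winning Graph Tickets}
We ask for a pruned graph that meets the criterion of \citet{kummer2025} for all tasks simultaneously.

\begin{definition}[Expressive graph ticket]
A subgraph $H$ of $G$ is a \emph{ticket with delay $r$} if, for all $k\ge0$ and all nodes $u,v$,
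\[
c_G^{(k)}(u)\ne c_G^{(k)}(v)\quad\Longrightarrow\quad c_H^{(k+r)}(u)\ne c_H^{(k+r)}(v).
\]
\end{definition}

By Lemma~\ref{lem:gnn}, the outputs of any $k$-layer model on $G$ are then reproduced exactly by a $(k+r)$-layer GNN on $H$ with a suitable output map. A dataset is pruned by taking $G$ to be the disjoint union of its graphs. Distinctions between graphs are then kept too, because the new colors determine the old ones. A ticket of a ticket is a ticket, and the delays add.

Call a node \emph{touched} if it loses an edge. We do not try to preserve what such a node saw. We give it an identity instead.

\begin{lemma}[Unique colors replace lost edges]\label{lem:transfer}
If every touched node is $(r+1)$-unique in $H$, then $H$ is a ticket with delay $r$.
\end{lemma}

Proofs are in Appendix~\ref{apx}.

\subsection{Optimal Tickets}

\begin{theorem}[Existence and optimal size of expressive graph tickets]\label{thm:main}
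Let $n\ge2$.
\begin{enumerate}
\item[(a)] Every graph on $n$ nodes has a ticket with delay $1$ and $O(n\log n)$ edges. It can be found in expected polynomial time.
\item[(b)] Every graph on $n$ nodes has a ticket with delay $5$ and at most $n\log n+O(n\sqrt{\log n})$ edges.
\item[(c)] For all large $n$, there is an unlabeled graph $G$ with $n$ nodes and at least $n\log n-n\log\log n-O(n)$ edges such that every proper subgraph has an automorphism exchanging two nodes whose degrees in $G$ differ.
\end{enumerate}
\end{theorem}

The graph in (c) has no ticket other than itself, whatever the delay. Deleting any set of its edges destroys a distinction that one layer could make, and no equivariant architecture or amount of training can restore it. For every delay of at least five, the worst-case size of a smallest ticket is thus $(1+o(1))\,n\log n$.

For (a), we keep the sparse outer part of the graph and use its dense core as a memory. By choosing which core edges to keep, we can write an arbitrary word of $\Theta(\log n)$ bits at each core node so that two iterations of 1-WL read it back. The main difficulty is that every edge affects both of its endpoints and the colors of all their neighbors.

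For (b), we prune twice more. Between nodes of moderate degree, words of $O(\sqrt{\log n})$ bits suffice, since a node is identified by the words of its neighbors. Almost all other edges lead to a small set of hubs. We identify the relevant hubs at little cost, and then identify a node by the subset of hubs that it keeps. This last step costs $(1+o(1))\log n$ edges per node, and (c) shows that the cost is necessary.

The tickets also serve models beyond 1-WL. Let $\mathsf C^j$ be first-order logic with counting quantifiers and $j$ variables. Its distinguishing power is that of the $(j-1)$-dimensional WL test \citep{cai1992}.

\begin{corollary}[One ticket for the whole hierarchy]\label{cor:higher}
Let $H$ be the ticket constructed in (a) or (b), and let $j\ge2$. Every set of node tuples that is definable in $G$ by a formula of $\mathsf C^j$ is definable in $H$ by a formula of $\mathsf C^j$.
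\end{corollary}

\subsection{Graph-Level Tasks and Unseen Graphs}
If only whole graphs must be told apart, one identity per graph is enough, and the optimal density drops.

\begin{theorem}[Optimal tickets for datasets]\label{thm:graph}
Let $D$ be a dataset of $N\ge2$ graphs. Each $G\in D$ has a subgraph $\widehat G$ of average degree $O(\sqrt{\log N})$ such that, for all $k\ge2$ and $G_a,G_b\in D$,
\[
G_a\not\simeq_{\mathrm{WL}^{(k)}}G_b\quad\Longrightarrow\quad\widehat G_a\not\simeq_{\mathrm{WL}^{(k)}}\widehat G_b.
\]
Conversely, there is a dataset of at most $N$ unlabeled graphs, with overall average degree $\Omega(\sqrt{\log N})$, in which deleting any nonempty set of edges makes two 1-WL distinguishable graphs isomorphic.
\end{theorem}

The degree bound does not depend on the sizes of the graphs, and no layer is added. The construction never removes all edges of a graph, so the pruned dataset meets the assumptions of SELTH whenever $D$ does. Applying SELTH to it gives a joint ticket, with pruned graphs and pruned weights.

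Both theorems prune the training and test inputs together, without their targets. If the model is fixed, inputs can also be pruned one at a time.

\begin{proposition}[Tickets for a fixed model]\label{prop:fixed}
Let $\Phi$ be a $k$-layer message passing model whose states after each layer have $b$ bits, and let $n\ge2$ and $0<\delta<1$. There are a pruning rule and a $(k+1)$-layer message passing model $\Phi'$, sharing one random string, with the following property. Every graph $G$ with at most $n$ nodes is pruned to a subgraph $H$ of average degree $O(kb+\log(n/\delta))$. With probability at least $1-\delta$, the output of $\Phi'$ on $H$ equals that of $\Phi$ on $G$ at every node.
\end{proposition}

The model $\Phi'$ consists of the unchanged layers of $\Phi$ and a decoder that does not depend on $G$. The pruning rule evaluates $\Phi$ on $G$, so it does not save that first evaluation.

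\subsection{Edge Cases and Boundaries of Prunability}

\paragraph{The additional layer is necessary.}
At the node level, keeping the depth fixed rules out any subquadratic guarantee.

\begin{lemma}[No sparse tickets without delay]\label{lem:delay}
For every fixed $k\ge1$, there are unlabeled graphs $G$ with arbitrarily large $n$ such that every subgraph $H$ on which $c_H^{(k)}$ makes all distinctions of $c_G^{(k)}$ has $\Omega(n^2)$ edges.
\end{lemma}

\paragraph{Pruning must break symmetry.}
Any edge of the unlabeled complete bipartite graph $K_{h,h+1}$ can be mapped to any other by an automorphism. A deterministic equivariant rule, such as thresholding edge scores computed by a GNN, therefore keeps all edges or none. Keeping none merges the two sides, which 1-WL separates. Such rules need $\Omega(n^2)$ edges.

\paragraph{Knowing the task helps little.}
One might expect a pruning method that sees all targets of a binary task to need only constant average degree. This is false.

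\begin{lemma}[An unprunable binary task]\label{lem:binary}
For all large $n$, there is a labeled graph with $n$ nodes and $\Omega(n\log n/\log\log n)$ edges, with binary node targets determined by its 1-WL colors, such that every proper subgraph has an automorphism exchanging two nodes with different targets.
\end{lemma}

\subsection{Generality and Limitations}
The upper bounds assume nothing about the graph or its labels. Read as a statement about what models can represent exactly, the hypothesis of \citet{tsitsulin2023} is therefore true at logarithmic average degree and false at constant average degree. The bounds are asymptotic and their constants are large. Graphs that are already sparse, such as molecules, are left as they are. For a known binary task, a factor of $\log\log n$ remains between our upper and lower bounds.

We do not show that gradient descent finds a good model on a ticket. The model on the ticket may also be larger than the original, and this is unavoidable for tickets that serve all tasks. Consider the $2^{h^2}$ bipartite graphs with $h$ nodes per side and all labels distinct. For each left node, adjacency to it is a one-layer task with an $O(\log h)$-bit description. Suppose each graph had a subgraph with $O(h\log h)$ edges on which each of these $h$ tasks is solved by a model described by $b$ bits. Then $O(h\log^2h)+hb$ bits would determine the graph, so $b\ge h-O(\log^2h)$.

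\section{Conclusion}
Graphs can be pruned without losing WL expressivity, just as weights can. In the worst case, retaining all distinctions takes $(1+o(1))\log n$ edges per node for nodes, and $\Theta(\sqrt{\log N})$ edges per node for whole graphs. A method that aims at the node-level guarantee must allow an additional layer and must be able to treat symmetric edges differently. Whether such tickets can also be made easy to train on remains open.

\appendix
\section{Proofs}\label{apx}
We use two standard probabilistic facts \citep{alon2016}. By the Chernoff bound, a binomial variable with mean $\mu$ is at most $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$. By the local lemma, finitely many events can be avoided simultaneously if each has probability at most $\pi$, each is mutually independent of all but $M$ of the others, and $e\pi(M+1)\le1$.

\subsection{Proof of Lemma~\ref{lem:transfer}}
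\begin{proof}
We show by induction on $k$ that $c_H^{(k+r)}$ determines $c_G^{(k)}$. For $k=0$, this holds because colors determine labels. Let $u\ne v$ have the same color $c_H^{(k+r+1)}$. Neither is $(r+1)$-unique, so neither is touched, and each has the same neighbors in $H$ as in $G$. The two nodes agree in $c_H^{(k+r)}$ and in the multiset of $c_H^{(k+r)}$ over their neighbors. By induction, the same holds for $c_G^{(k)}$. Hence they agree in $c_G^{(k+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first show how to control degrees modulo an integer, then how to write words into a graph, and then prove the three parts.

\begin{lemma}[Prescribing residues]\label{lem:residue}
Let $B$ be a graph, $\mu$ a positive integer and $t\colon V(B)\to\mathbb Z$. One can find in polynomial time a subgraph in which every node $x$ with $\deg_B(x)\ge4\mu$ has degree $t(x)-1$, $t(x)$ or $t(x)+1$ modulo $\mu$.
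\end{lemma}
\begin{proof}
Give each edge the weight $1/2$, and let $z(x)$ be the current total weight at $x$. We process the nodes of degree at least $4\mu$ one at a time. Each processed node $y$ has an integer $a_y\equiv t(y)\pmod\mu$, and we maintain $|z(y)-a_y|\le1/4$.

When processing $x$, allow each edge $xy$ to decrease by up to $1/4$ if $y$ is processed and $z(y)>a_y$. Otherwise, allow it to increase by up to $1/4$. All such changes preserve the invariant at $y$. The attainable values of $z(x)$ form an interval of length $\deg_B(x)/4\ge\mu$, so we can make $z(x)$ equal to an integer $a_x\equiv t(x)$. Each edge changes at most twice, so its weight stays in $[0,1]$.

By \citet[Lemma~4.1]{alon2023}, edge weights in $[0,1]$ can be rounded to $\{0,1\}$ so that the total at each node changes by at most $1$. Their proof is a polynomial-time procedure. The resulting degree of $x$ is an integer within $5/4$ of $a_x$, and hence within $1$.
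\end{proof}

\paragraph{Reading words.}
Let $m$ be a positive multiple of $10$. Fix a code $\mathcal C\subseteq\{0,1\}^m$ with pairwise Hamming distances above $m/5$ and $|\mathcal C|\ge2^{m/4}$. A greedy choice gives one, because a Hamming ball of radius $m/5$ has at most $2^{0.73m}$ elements. Write $\langle x\rangle=\lfloor(x+1)/3\rfloor$, so that $\langle x\rangle=a$ exactly when $|x-3a|\le1$. In any graph $H$, we make the following definitions.
\begin{itemize}
\item The \emph{tag} of $v$ is $\tau(v)=\langle\deg_H(v)\rangle\bmod 3m$, an element of $\{0,\dots,3m-1\}$.
\item An edge $uv$ is a \emph{link}, \emph{tuning} or \emph{data} edge according to whether $\tau(u)+\tau(v)$ is $0$, $1$ or $2$ modulo $3$.
\item For $0\le j<m$, let $n_j(v)$ count the data edges $vu$ with $\lfloor\tau(u)/3\rfloor=j$. The \emph{word} of $v$ is the element of $\mathcal C$ nearest to $(\langle n_j(v)\rangle\bmod2)_{0\le j<m}$, with ties broken by a fixed rule.
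\end{itemize}
The tag is a function of $c_H^{(1)}(v)$, and the word is a function of $c_H^{(2)}(v)$.

\begin{lemma}[Writing words]\label{lem:write}
Let $L$ be a set of nodes of degree at most $2^m$ in $G$. Let $d=600m$, and let $S$ be the $d$-core of $G[L]$. To every map $w\colon S\to\mathcal C$ one can assign a subgraph $H_w$ of $G$ such that:
\begin{enumerate}
\item[(i)] only edges inside $S$ are deleted, and every $Z\subseteq L$ spans at most $d|Z|$ edges of $H_w$;
\item[(ii)] every $v\in S$ has the word $w(v)$ and has at least $m$ link edges into $S$;
\item[(iii)] the set of link edges and the words of the nodes outside $S$ do not depend on $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let every $v\in S$ choose $d$ neighbors in $S$. An edge is \emph{selected} if one of its endpoints chose the other. Delete the unselected edges inside $S$. Orient each selected edge away from an endpoint that chose it. Orient every other remaining edge of $G[L]$ away from the endpoint removed first when forming the core. All out-degrees are at most $d$. We will delete only selected edges from now on, so (i) holds. If $S$ is empty, we are done. Otherwise $d\le2^m$.

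\emph{Choosing tags.} Nodes outside $S$ keep their degrees, so their tags are fixed. Give each node of $S$ an intended tag, independently and uniformly at random. A tag is \emph{rare} for $v\in S$ if fewer than $40$ of the $d$ neighbors chosen by $v$ carry it. Call $v$ \emph{bad} if more than $m/10$ tags are rare for it.

If $v$ is bad, some set of $m/10$ tags is carried by fewer than $4m$ of its chosen neighbors. For a fixed set, this number is binomial with mean $20m$. Hence $v$ is bad with probability at most $2^{3m}e^{-6.4m}\le e^{-4m}$. This event shares random tags with at most $d\,2^m\le4^m$ other such events. By the local lemma, there is a choice with no bad node. Fix it, independently of $w$, and classify the edges by the intended tags.

For a given $v\in S$, each of the three edge types corresponds to $m$ tags of the other endpoint. At least $0.9m$ of them are not rare. Thus $v$ has at least $36m$ selected edges of each type. We keep all selected link edges.

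\emph{Choosing data edges.} Form an auxiliary graph on $S\times\{0,\dots,m-1\}$, in which a selected data edge $uv$ joins $(u,\lfloor\tau(v)/3\rfloor)$ to $(v,\lfloor\tau(u)/3\rfloor)$. For each $v$, at least $0.9m$ of the pairs $(v,j)$ have degree at least $40$. Apply Lemma~\ref{lem:residue} with $\mu=6$. As the target at $(v,j)$, take $3w(v)_j$ minus the contribution to $n_j(v)$ of the edges leaving $S$. Of the selected data edges, keep those that the lemma returns. Then $\langle n_j(v)\rangle\equiv w(v)_j\pmod2$ for at least $0.9m$ indices $j$, so the nearest codeword is $w(v)$.

\emph{Choosing tuning edges.} Apply Lemma~\ref{lem:residue} to the selected tuning edges with $\mu=9m$. As the target at $v$, take three times its intended tag minus the number of all other edges kept at $v$. Every $v\in S$ has at least $36m=4\mu$ selected tuning edges, so its actual tag becomes its intended tag. All edges therefore have the types we assumed. Tuning edges do not enter the counts $n_j$, which proves (ii).

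The tags and link edges were fixed independently of $w$. A node outside $S$ keeps all its edges, so its word depends only on the tags. This proves (iii).
\end{proof}

\begin{proof}[Proof of part (a)]
Let $m$ be the least multiple of $10$ with $m\ge4\log n$, and apply Lemma~\ref{lem:write} with $L=V(G)$. Since $|\mathcal C|\ge n$, the nodes of $S$ can receive distinct words that no node outside $S$ has. All touched nodes are then $2$-unique. By Lemma~\ref{lem:transfer}, the result is a ticket with delay $1$. It has at most $600mn$ edges.

Here, random tags leave no bad node with probability at least $1-ne^{-4m}\ge1/2$, so we can sample until they do. The code can be constructed and searched in time $2^{O(m)}=n^{O(1)}$. All other steps take polynomial time.
\end{proof}

\begin{proof}[Proof of part (b)]
We prune in three steps, with delays $1$, $2$ and $2$. Let $V=V(G)$.

\paragraph{Step 1: the dense core.}
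Let $G_1$ be the ticket from (a). By Lemma~\ref{lem:write}(i), there is an integer $\Lambda=O(\log n)$, with $\Lambda\ge6000$, such that every node set $Z$ spans at most $\Lambda|Z|$ edges of $G_1$. Put
\[
q=\lceil\sqrt{\log n}\rceil,\qquad\Gamma=\Lambda^2,\qquad p=\Gamma+1+q2^q,\qquad\Delta=2p\Lambda\Gamma.
\]
Then $q\le\log\Delta=O(\sqrt{\log n})$. Let $Y$ be the set of \emph{hubs}, the nodes of degree above $\Delta$ in $G_1$. We have $|Y|\le2\Lambda n/\Delta=n/(p\Gamma)$.

\paragraph{Step 2: edges that avoid the hubs.}
Apply Lemma~\ref{lem:write} to $G_1$ with $L=V\setminus Y$, where $m$ is now the least multiple of $10$ with $m\ge20\log\Delta$. Then $m\le\Delta$ and $|\mathcal C|\ge\Delta^5$.

Call two distinct nodes \emph{close} if they have a common $G_1$-neighbor in $L$. A node of $S$ is close to at most $\Delta^2$ nodes. Assign to each $v\in S$ in turn a list of $\Delta^2$ codewords. Choose it to avoid the lists already assigned to nodes close to $v$, and the fixed words of the nodes outside $S$ that are close to $v$. This is possible because $\Delta^5\ge\Delta^4+\Delta^2$. Draw each $w(v)$ independently and uniformly from its list.

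Let $v\in S$ and $u\ne v$. If they are close, their words differ. Otherwise, let $x_1,\dots,x_m\in S$ be joined to $v$ by link edges. None of them is adjacent to $u$. Condition on the words of all nodes other than $x_1,\dots,x_m$. By Lemma~\ref{lem:write}(iii), $u$ and $v$ can see the same multiset of words along their link edges only if $\multiset{w(x_1),\dots,w(x_m)}$ equals one particular multiset of size $m$. This has probability at most
\[
(m/\Delta^2)^m\le\Delta^{-m}\le2^{-20q^2}\le n^{-20}.
\]
By a union bound, some $w$ avoids this for all such pairs. The multiset of words seen along link edges is a function of the color at iteration $3$. So all touched nodes are $3$-unique in $G_2=H_w$, and $G_2$ is a ticket of $G_1$ with delay $2$. It has $O(n\sqrt{\log n})$ edges inside $L$, and no hub has lost an edge.

\paragraph{Step 3: edges at the hubs.}
Put $s=\lceil\log n\rceil+2q+1$. Call a node \emph{heavy} if, in $G_2$, it has degree at most $\Gamma$ and more than $s$ neighbors in $Y$. No hub is heavy. For $Z\subseteq Y$, let $N^*(Z)$ be the set of heavy nodes with a neighbor in $Z$. Choose $Y_0\subseteq Y$ to maximize $p|Y_0|-|N^*(Y_0)|$. Let $Y'=Y\setminus Y_0$, and let $X$ be the set of heavy nodes outside $N^*(Y_0)$. Comparing $Y_0$ with the empty set gives
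\begin{equation}\label{eq:few}
|N^*(Y_0)|\le p|Y|\le n/\Gamma.
\end{equation}
Comparing it with $Y_0\cup Z$ shows that every $Z\subseteq Y'$ has at least $p|Z|$ neighbors in $X$. By Hall's theorem, each $y\in Y'$ can be made the \emph{owner} of $p$ of its neighbors in $X$, so that no node has two owners. Divide the nodes owned by $y$ into $\Gamma+1$ \emph{anchors} and $q$ groups, numbered $0,\dots,q-1$, of $2^q$ \emph{switches} each.

All hubs adjacent to $v\in X$ lie in $Y'$. Fix a set $A_v$ of $s$ of them that excludes the owner of $v$, if there is one. We obtain $G_3$ from $G_2$ by deleting all edges between $X$ and $Y'$ except the following:
\begin{itemize}
\item the edges from each $v\in X$ to a set $T_v\subseteq A_v$;
\item the edge from each anchor to its owner;
\item the edge from a switch to its owner, if we turn that switch on.
\end{itemize}

We choose the sets $T_v$ first. The \emph{trace} of a node is its set of $G_3$-neighbors in $Y'$. Nodes outside $X$ have fixed traces. Once $T_v$ is chosen, $v$ has at most two possible traces, namely $T_v$ with or without its owner. Going through $X$ in any order, we require:
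\begin{enumerate}
\item[(1)] if $v$ is a switch in group $j$, then its degree when turned off is $2j$ modulo $2q$;
\item[(2)] no possible trace of $v$ is the trace of a node outside $X$ or a possible trace of an earlier node of $X$.
\end{enumerate}
At least $2^{s-2q}\ge2n$ sets satisfy (1): take any subset of the first $s-2q$ elements of $A_v$, and add a suitable number of the last $2q$. Condition (2) forbids at most $2(n-1)$ traces. Each excludes at most one set $T_v$, because $A_v$ does not contain the owner. So the choice is possible. However the switches are set, every node of $X$ has a trace that no other node has.

Now we set the switches. Define $\chi(v)=\lfloor\deg_{G_3}(v)/2\rfloor\bmod q$ for nodes of degree at most $\Gamma$ in $G_3$, and leave it undefined for the others. The anchors ensure that $\chi$ is undefined on $Y'$. By (1), a switch in group $j$ has $\chi=j$ whether it is on or off. Hence $\chi$ does not depend on the setting.

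For each node, consider the vector that counts its neighbors with $\chi=0,\dots,q-1$. It is a function of the color at iteration $2$. Outside $Y'$, it does not depend on the setting. At $y\in Y'$, it depends only on the switches that $y$ owns, and it can take $(2^q+1)^q>n$ values. We can therefore give each $y\in Y'$ a vector that no other node has.

All nodes of $Y'$ are now $2$-unique. The color at iteration $3$ thus determines the trace, and all nodes of $X$ are $3$-unique. Only nodes of $X\cup Y'$ were touched, so $G_3$ is a ticket of $G_2$ with delay $2$.

\paragraph{Counting edges.}
There are $O(n\sqrt{\log n})$ edges inside $L$. At most $2\Lambda n/\Gamma$ nodes have degree above $\Gamma$ in $G_2$. They include the hubs and span at most $2\Lambda^2n/\Gamma=2n$ edges. Every other edge joins a hub to a node of degree at most $\Gamma$ in $G_2$. By~\eqref{eq:few}, the nodes of $N^*(Y_0)$ account for at most $n$ of these edges. Each of the other such nodes keeps at most $s+1$ edges to hubs. In total, $G_3$ has at most $n\log n+O(n\sqrt{\log n})$ edges.
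\end{proof}

\begin{proof}[Proof of part (c)]
Let $t=\lfloor\log(n/\log n)\rfloor$, and let $U$ be a set of $t$ nodes. For each $T\subsetneq U$, add a node $v_T$ with neighborhood $T$. Give all remaining nodes the neighborhood $U$. The resulting bipartite graph $G$ has at least
\[
t(n-t-2^t)\ge n\log n-n\log\log n-O(n)
\]
edges. Let $H$ be a proper subgraph. Among the touched nodes outside $U$, let $v$ have the smallest degree in $G$. Its neighborhood in $H$ is a set $T\subsetneq U$ with $|T|<\deg_G(v)$. By the choice of $v$, the node $v_T$ is untouched. So $v$ and $v_T$ have the same neighborhood in $H$, and exchanging them is an automorphism of $H$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:higher}}
\begin{proof}
It suffices to treat one pruning step, from $G$ to $H$, after which every touched node has a unique color. Each color class of $H$ is defined by a formula of $\mathsf C^2$ with one free variable \citep{cai1992}. So each touched node $u$ is defined by such a formula $\varphi_u$. Adjacency in $G$ is then defined in $H$ by
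\[
E(x,y)\ \vee\bigvee_{(u,v)\colon uv\in E(G)\setminus E(H)}\bigl(\varphi_u(x)\wedge\varphi_v(y)\bigr).
\]
This formula can be written with only the variables $x$ and $y$. Substituting it for the edge relation in a formula of $\mathsf C^j$ gives a formula of $\mathsf C^j$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}
\begin{proof}
Choose an integer $q\ge2$ with $q=O(\sqrt{\log N})$ and $2^{q^2/2}\ge(N+1)(2q^3)^q$. Graphs with at most $4q|V(G)|$ edges are kept as they are. We claim that every other graph $G$ has $N+1$ subgraphs with distinct $2$-histograms and at most $q|V(G)|$ edges each.

Take a cut containing at least half of the edges of $G$, and discard the other edges. More than $2q|V(G)|$ edges remain, so the $2q$-core is nonempty. Let $A$ and $B$ be its two sides. Choose distinct $a_1,\dots,a_q\in A$, and choose $q$ neighbors in $B$ for each of them. Let $B_0$ be the set of all chosen neighbors.

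Assign independent uniform residues modulo $q$ to the nodes of $B_0$. The expected number of distinct residues among the chosen neighbors of $a_i$ is $q(1-(1-1/q)^q)\ge q/2$. Fix an assignment for which these numbers sum to at least $q^2/2$. For each $i$ and each residue among the chosen neighbors of $a_i$, take one edge from $a_i$ to such a neighbor with that residue. This gives a set $F_0$ of at least $q^2/2$ edges.

For $F\subseteq F_0$, define $H_F$ as follows. Keep $F$. At each $b\in B_0$, keep fewer than $q$ further edges, leading to $A\setminus\{a_1,\dots,a_q\}$, so that the degree of $b$ has its assigned residue. At least $q$ such edges are available. Delete all other edges. Then $H_F$ has at most $q(q+|B_0|)\le q|V(G)|$ edges and at most $q^3+q$ non-isolated nodes.

Let $R(v)$ be the set of residues of the degrees of the neighbors of $v$ in $H_F$. It is a function of the color of $v$ at iteration $2$. The $2$-histogram therefore determines the set of values of $R$, which has at most $q^3+q+1\le2q^3$ elements. The tuple $(R(a_1),\dots,R(a_q))$ determines $F$. So at most $(2q^3)^q$ sets $F$ share a histogram, and the claim follows.

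Treat the isomorphism types of the graphs to be pruned one at a time. For each, choose a subgraph $H_F$ with at least one edge whose $2$-histogram differs from those of all kept graphs and all earlier choices. At most $N$ histograms are excluded, so this is possible. Two kept graphs are distinguished exactly as before. Any other two non-isomorphic graphs are now distinguished at iteration $2$, and hence at all later iterations.

For the converse, let $t$ be the largest integer with $2^{\binom t2}\le N$, so that $t=\Theta(\sqrt{\log N})$. Take one unlabeled graph of each isomorphism type on $t$ nodes. Complementation permutes these types, so the overall average degree is $(t-1)/2$. Suppose some edges are deleted. Among the graphs that lose an edge, let $G$ be one that originally had the fewest edges. The pruned $G$ is isomorphic to a member $G'$ with fewer edges than $G$, and $G'$ is unchanged. Before pruning, one iteration of 1-WL distinguished $G$ from $G'$ by their numbers of edges.
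\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}
\begin{proof}
Let $g=\lceil\log(n/\delta)\rceil$, and draw a uniform key $\kappa\in\{0,1\}^g$. Let $m$ be the least multiple of $10$ with $m\ge4(g+kb)$. Interpret words as bit strings through a fixed surjection $\mathcal C\to\{0,1\}^{g+kb}$.

Given $G$, apply Lemma~\ref{lem:write} with $L=V(G)$. At each $v\in S$, write $\kappa$ followed by the states $h_v^{(1)},\dots,h_v^{(k)}$ of $\Phi$ on $G$. The resulting subgraph $H$ has average degree $O(m)$. The words outside $S$ do not depend on $\kappa$. With probability at least $1-n2^{-g}\ge1-\delta$, none of them starts with $\kappa$. Assume this event.

The model $\Phi'$ computes tags in its first layer while retaining $h_v^{(0)}$. It computes words in its second layer and retains them from then on. In layer $t+1$, for $1\le t\le k$, a node whose word starts with $\kappa$ reads $h_v^{(t)}$ from its word. Every other node applies layer $t$ of $\Phi$ to its own state and those of its neighbors. These other nodes lie outside $S$ and have all their original neighbors. By induction, every node holds the correct state $h_v^{(t)}$ after layer $t+1$.
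\end{proof}

\subsection{Proof of Lemma~\ref{lem:delay}}
\begin{proof}
Take nodes $a_1,\dots,a_h,b_1,\dots,b_h$, and join $a_i$ to $b_j$ if $j\le i$. Attach to each $a_i$ a path with $k-1$ new nodes, and let $e_i$ be its far end, with $e_i=a_i$ if $k=1$. Thus $n=(k+1)h$. The number of walks of length $k$ from $e_i$ is strictly increasing in $i$, and it is determined by $c_G^{(k)}(e_i)$. So these $h$ colors are distinct.

Suppose the colors $c_H^{(k)}(e_i)$ are distinct too. If the path of $e_i$ is cut in $H$, its color depends only on the position of the nearest cut. Hence at most $k-1$ paths are cut. If the path is intact, the color depends only on $\deg_H(a_i)$, since $a_i$ is at distance $k-1$. So at least $h-k+1$ of the pairwise non-adjacent nodes $a_i$ have distinct degrees in $H$. This requires at least $\binom{h-k+1}{2}=\Omega(n^2)$ edges.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:binary}}
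\begin{proof}
Let $t=\lfloor\frac12\log n\rfloor$ and $s=\lceil\log(t+1)\rceil+1$. Let $U$ be a set of $t$ nodes with label $-1$. A \emph{gadget for $T\subseteq U$} is a path $x_0,x_1,\dots,x_s$ in which $x_i$ has label $i$ and $x_0$ is also adjacent to all of $T$. The targets of $x_1,\dots,x_{s-1}$ are the binary digits of $|T|$, and the target of $x_s$ is $1$. Take one gadget for each $T\subsetneq U$, and $\lfloor n/(2s+2)\rfloor$ gadgets for $U$.

For all $1\le i\le j\le s$, add a separate path $P_{ij}$ with labels $i,\dots,j$. Its node with label $j$ has target $0$, and its other nodes have target $1$. For large $n$, we have used fewer than $n$ nodes. Fill up with isolated nodes of label $-2$. All targets not yet specified are $0$.

The graph has $\Omega(nt/s)=\Omega(n\log n/\log\log n)$ edges. After $s+1$ iterations, the color of a node on one of the paths determines its position, the range of labels on its path and, in a gadget, the number $|T|$. So the colors determine the targets.

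Let $H$ be a subgraph in which no automorphism exchanges two nodes with different targets. We show in three steps that no edge has been deleted.

First, suppose some path $P_{ij}$ is cut, and take a shortest such path. Its first piece has labels $i,\dots,j'$ with $j'<j$. This piece is isomorphic to the intact path $P_{ij'}$. Exchanging the two components exchanges their nodes of label $j'$, which have targets $1$ and $0$, a contradiction.

Second, suppose the path of a gadget is cut. Its last piece is isomorphic to some $P_{is}$. Exchanging these two components exchanges their nodes of label $s$, which again have targets $1$ and $0$.

Third, suppose some gadget loses an edge to $U$, and take one with $|T|$ minimal. Its node $x_0$ keeps a set $T'\subsetneq T$ of neighbors in $U$, and the gadget for $T'$ is intact. Exchanging the two gadgets is an automorphism of $H$. Since $|T'|\ne|T|$, it exchanges two nodes with different targets.
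\end{proof}

\end{document}
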